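\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\sm}{\sqrt{2/m}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Depth Dependence at Polylogarithmic Width\\ for Gradient Descent in Deep ReLU Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent (GD) with the logistic loss on symmetrically initialized ReLU networks of depth $L$. The data are $n$ examples in dimension $d$ that the neural tangent features separate with margin $\gamma$. Li, Lei, Guo and Ying proved the risk bound $\tO(L^6/(n\gamma^2))$ at width $\widetilde\Omega(n^3dL^{16}/\gamma^8)$. We prove the bound $\tO(1/(nL\gamma^2))$ for the last iterate, with no more iterations, at width $\widetilde\Omega(L^2/\gamma^8+L^6/\gamma^4)$. This width is polylogarithmic in $n$ and independent of $d$. We also prove two lower bounds. No learning rule improves the rate in $n$, $L$ or $\gamma$ by more than logarithmic factors. At every fixed depth, the exponent $8$ in the width required by GD cannot be lowered.
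\end{abstract}

\section{Introduction}
Separability by the neural tangent kernel (NTK) \cite{jacot} is a standard condition under which moderately wide networks can be trained and shown to generalize. For one hidden ReLU layer, Ji and Telgarsky \cite{jt} obtained test error of order $n^{-1/2}$ at width $\widetilde\Omega(\gamma^{-8})$. Lei, Wang, Ying and Zhou \cite{lei} sharpened the rate to $\tO(1/(n\gamma^2))$.

Each known result for deep networks gives something up. Chen, Cao, Zou and Gu \cite{chen} keep the width polylogarithmic but obtain a slow rate. Taheri, Thrampoulidis and Mazumdar \cite{ttm} obtain a fast rate for smooth activations, with exponential dependence on depth. The closest work to ours is that of Li, Lei, Guo and Ying \cite{li}. Their Theorem~3 gives the rate $\tO(L^6/(n\gamma^2))$ for deep ReLU networks, provided the width exceeds $n^3dL^{16}/\gamma^8$. This leaves the following question.

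\emph{Does the fast rate hold for deep ReLU networks of polylogarithmic width, and what are the correct dependence of the risk on the depth and of the width on the margin?}

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
 & Activation & Network & Width & Risk\\
\midrule
Ji and Telgarsky \cite{jt} & ReLU & Shallow & $\gamma^{-8}$ & $1/(\gamma^2\sqrt n)$\\
Lei et al.\ \cite{lei} & ReLU & Shallow & $\gamma^{-8}$ & $1/(n\gamma^2)$\\
Chen et al.\ \cite{chen} & ReLU & Deep & $L^{22}\gamma^{-8}$ & $n^{-1/2}$ in $n$\\
Taheri et al.\ \cite{ttm} & Smooth & Deep & $\gamma^{-6L-4}$ & $e^{O(L)}/(n\gamma^2)$\\
Li et al.\ \cite[Theorem 3]{li} & ReLU & Deep & $n^3dL^{16}\gamma^{-8}$ & $L^6/(n\gamma^2)$\\
\textbf{Theorem \ref{thm:ntk}} & ReLU & Deep & $L^2\gamma^{-8}+L^6\gamma^{-4}$ & $1/(nL\gamma^2)$\\
\bottomrule
\end{tabular}
\caption{Guarantees for GD under an NTK margin $\gamma$, with logarithmic factors omitted.}
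\label{tab}
\end{table}

Our contributions are as follows (see also Table~\ref{tab}).
\begin{enumerate}[leftmargin=*]
\item We show that every GD iterate has training error $\tO(1/(\gamma^2\eta t))$ for any step size $\eta\le1$. The required width is $\widetilde\Omega(L^2\gamma^{-8}+L^6\gamma^{-4})$, which is below the $\widetilde\Omega(L^{16}\gamma^{-8})$ that \cite{li} needs for optimization alone.
\item At the same width we bound the population risk by $\tO\big(1/(\gamma^2\eta t)+1/(nL\gamma^2)\big)$. This removes the factor $n^3d$ from the width in \cite{li}. After $nL$ iterations it also improves the rate there by a factor of $L^7$.
\item We prove a minimax lower bound of order $1/(nL\gamma^2)$. For every fixed $L$ and $p\in(4,8)$, we also give NTK-separable data on which GD at width $\gamma^{-p}$ has risk at least $\log2-o(1)$, although $\eta T\asymp n$ and $n\gamma^2$ grows polynomially.
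\end{enumerate}

\section{Related Works}
\subsection{Optimization}
Allen-Zhu, Li and Song \cite{als} and Zou, Cao, Zhou and Gu \cite{zou} developed the perturbation analysis of deep ReLU networks that \cite{chen,li} refine. From these papers we take the counting of sign changes, the use of diagonal secant matrices, and the splitting of vectors into sparse blocks. We decouple activation patterns from weights by the sign symmetry of Hanin and Nica \cite{hn}. We pass to the last iterate by adapting the suffix averages of Shamir and Zhang \cite{sz}.

Widths below $\gamma^{-8}$ are known for shallow networks in other settings: smooth activations \cite{tt}, a rescaled initialization \cite{mun}, and gradient flow on both layers \cite{tel}. The last two use the margin of \cite{jt}, whose separator is bounded neuron by neuron. Width lower bounds of order $\gamma^{-1/2}$ and $\gamma^{-1}$ for that margin appear in \cite{jt,mun}. Our lower bound concerns the Frobenius-norm margin used in \cite{li}.

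\subsection{Generalization}
The fast rates in \cite{lei,li} rest on Rademacher complexity, and those in \cite{tt,ttm} on stability. For regression, Zhou et al.\ \cite{zhou} obtain minimax rates for deep ReLU networks of width polynomial in $n$. Tikhomirov \cite{tik} reaches logarithmic width for deep leaky ReLU networks trained by online SGD on Gaussian mixtures.

We use three known ideas. Ji, Li and Telgarsky \cite{jlt} exploited, for shallow networks, the fact that an additive error in the prediction changes the logistic loss multiplicatively. PAC-Bayes bounds with Gaussian posteriors are classical for linear classifiers \cite{lst,cat}. The arc-cosine recursion \cite{cs} shrinks angles to order $1/L$ \cite{hdr}; see \cite{mp} for sharp results at finite width.

\section{Preliminaries}
\paragraph{Notation}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. A vector is $s$-sparse if it has at most $s$ nonzero entries. A subscript $I$ selects the coordinates or rows in $I$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants unless stated otherwise. The symbols $\tO,\widetilde\Omega$ hide logarithmic factors.

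The setting is that of \cite{li}. The sample $S=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d.\ from a distribution $\rho$ on $S^{d-1}\times\{\pm1\}$. For $W=(W^1,\dots,W^L)$, with $W^1\in\mathbb R^{m\times d}$ and $W^l\in\mathbb R^{m\times m}$ for $l\ge2$, put
\[
h^0=x,\qquad g^l=W^lh^{l-1},\qquad h^l=\sm\sigma(g^l),\qquad f_W(x)=a^\top h^L,
\]
where $\sigma(u)=\max\{u,0\}$. Let $\Sigma^l=\operatorname{diag}(\I\{g^l_r\ge0\})$. The gradient with respect to $W^l$ is
\begin{equation}\label{eq:bp}
\nabla_lf_W(x)=b^l(h^{l-1})^\top,\qquad b^L=\sm\Sigma^La,\qquad b^l=\sm\Sigma^l(W^{l+1})^\top b^{l+1}.
\end{equation}
With $\ell(u)=\log(1+e^{-u})$, the risks are $\cL_S(W)=\frac1n\sum_i\ell(y_if_W(x_i))$ and $\cL(W)=\E_\rho\,\ell(yf_W(x))$.

\begin{assumption}[Symmetric initialization]\label{ass:init}
The width $m$ is even. For $r\le m/2$ and $r'=r+m/2$, we have $a_{r'}=-a_r\in\{\pm1\}$, and row $r'$ of $W^L(0)$ is a copy of row $r$. Apart from these copies, the entries of $W(0)$ are independent $N(0,1)$ variables, independent of $S$.
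\end{assumption}

\begin{definition}[Gradient descent]
The vector $a$ is fixed, and $W(t+1)=W(t)-\eta\nabla\cL_S(W(t))$ for $0\le t<T$, with gradients given by \eqref{eq:bp}.
\end{definition}

Assumption~\ref{ass:init} is in force throughout. We also take $n\ge2$, $T\ge3$, $\eta\in(0,1]$ and $\delta\in(0,1/2)$, and write $\Lambda=\log(nLT/\delta)$. A subscript $0$ marks quantities computed at $W(0)$. By symmetry, $f_{W(0)}=0$ and $W^L(0)^\top b_0^L=0$. Hence the only nonzero block of $\nabla f_{W(0)}(x)$ is
\[
\Phi(x):=b_0^L(x)\,h_0^{L-1}(x)^\top .
\]
We write $U=W^L-W^L(0)$ and $U_t=W^L(t)-W^L(0)$.

\paragraph{Error decomposition}
Since $|\ell'|\le\ell$, the function $\log\ell$ is $1$-Lipschitz:
\begin{equation}\label{eq:mult}
\ell(u)\le e^{|u-v|}\ell(v).
\end{equation}
We use this to bound $\cL(W(t))$ by a constant multiple of the optimization error $\cL_S(W(t))$ plus the estimation error of the linear model $\ip{U}{\Phi(x)}$.

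\section{Main Results}
We treat optimization, generalization and NTK-separable data in turn, and then give the lower bounds. All proofs are in the appendix.

\subsection{Optimization Analysis}
Following \cite{li}, we measure a reference model $\overline W$ by
\[
F_S(\overline W)=3\eta T\cL_S(\overline W)+\|\overline W-W(0)\|_F^2 .
\]
Here $\overline W$ may depend on both $S$ and $W(0)$.

\begin{theorem}\label{thm:opt}
Fix $R\ge\sqrt L$ and suppose that, for a sufficiently large absolute constant $C_0$,
\begin{equation}\label{eq:width}
m\ge C_0L^2R^4(L+R)^4\Lambda^6 .
\end{equation}
With probability at least $1-\delta$ the following holds. If some $\overline W$ has $F_S(\overline W)\le R^2$, then for $1\le t\le T$,
\[
\|U_t\|_F\le3R,\qquad \eta\sum_{k=0}^{t}\cL_S(W(k))\le3R^2,\qquad \cL_S(W(t))\le\frac{6R^2}{\eta t}.
\]
\end{theorem}

\begin{remark}[Proof sketch]
To exclude $s$ sign changes in a layer, it is enough to bound the perturbation of the preactivations on every set of $s$ coordinates. Restricted to such sets, the Jacobians between layers have norm at most $5$, whatever the depth (Lemma~\ref{lem:reg}). The argument of \cite{li} uses the full norm, which it bounds by $\tO(L)$. The pairing of neurons then gives a linearization error of $3\sqrt{s/m}\,\|U\|_F$, with no sum over layers (Lemma~\ref{lem:pert}). All layers are trained, but the potential argument needs only the last one.
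\end{remark}

\subsection{Generalization Analysis}
\begin{theorem}\label{thm:gen}
Let $R\ge\sqrt L$, assume \eqref{eq:width}, and put $B=R/\sqrt L+\log T$. With probability at least $1-\delta$ the following holds. If some $\overline W$ has $F_S(\overline W)\le R^2$, then the conclusions of Theorem~\ref{thm:opt} hold, and for $0\le t\le T$,
\[
\cL(W(t))\lesssim\cL_S(W(t))+\frac{B^2\log B+B\log(1/\delta)}{n}.
\]
\end{theorem}

\begin{remark}[Removing $n$ and $d$ from the width]
In \cite{li} a linearization error of order $m^{-1/6}$ is added to a Rademacher complexity. It must therefore be $O(n^{-1/2})$, which forces $m\gtrsim n^3$. By \eqref{eq:mult}, a constant error is enough. We also need the linearization only outside a set of small $\rho$-measure, so no cover of the sphere is used. This bypasses the Rademacher estimate left open in \cite[Remark 2]{li}; we do not prove that estimate.
\end{remark}

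\begin{remark}[The factor $1/L$]
The features $\Phi(x)$ have norm about one, but they lie within $O(L^{-1/2})$ of a common point. The linear model is thus a bias plus a linear function on a small ball. We show that GD keeps the bias of order $B$, so the effective radius is $B$ instead of $R$.
\end{remark}

\subsection{Optimal rates on NTK-separable data}
\begin{assumption}\label{ass:ntk}
There is $W_*$ with $\sum_l\|W_*^l\|_F^2=1$ and $y_i\ip{W_*}{\nabla f_{W(0)}(x_i)}\ge\gamma$ for all $i\le n$.
\end{assumption}

If two examples have opposite labels, then $2\gamma\le\|\Phi(x_i)-\Phi(x_j)\|_F\lesssim L^{-1/2}$ with high probability, by Lemma~\ref{lem:kernel}. Since $\gamma$ may always be decreased, the condition $\gamma\le L^{-1/2}$ below then costs only a constant factor.

\begin{theorem}\label{thm:ntk}
Let $0<\gamma\le L^{-1/2}$ and suppose that, for a sufficiently large absolute constant $C$,
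\begin{equation}\label{eq:width2}
m\ge C\Big(\frac{L^2}{\gamma^8}+\frac{L^6}{\gamma^4}\Big)\Lambda^{14}.
\end{equation}
With probability at least $1-\delta$, if Assumption~\ref{ass:ntk} holds, then for $1\le t\le T$,
\[
\cL(W(t))\lesssim\frac{\log^2T}{\gamma^2\eta t}+\frac{\log^2T}{nL\gamma^2}\,\log\frac{\log T}{\gamma\delta}.
\]
The bound for $t=T$ also holds for $\frac1T\sum_{t<T}\cL(W(t))$. In particular, $\eta=1$ and $T\asymp nL$ give
\[
\cL(W(T))=\tO\Big(\frac1{nL\gamma^2}\Big).
\]
\end{theorem}

\begin{remark}[Comparison]
Theorem 3 of \cite{li} bounds the average risk for $\eta\le4/(5L)$ and $\eta T\asymp n$, so it also uses $T\gtrsim nL$ iterations. With exactly that schedule, Theorem~\ref{thm:ntk} gives $\tO(1/(n\gamma^2))$, a gain of $L^6$. The constant step size gains one more factor of $L$. The margin of a fixed distribution varies with $L$, so the theorem does not say that deeper networks are always better.
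\end{remark}

\subsection{Lower bounds}
The rate in Theorem~\ref{thm:ntk} is optimal in all three parameters, up to logarithmic factors.

\begin{theorem}\label{thm:minimax}
Let $1/n\le L\gamma^2\le c$ for a small absolute constant $c$. Let $d\ge1/(L\gamma^2)$ and assume \eqref{eq:width2}. There is a finite family $\mathcal P$ of distributions, not depending on $W(0)$, with two properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item With probability at least $1-\delta$ over $W(0)$, Assumption~\ref{ass:ntk} holds for every sample from every $\rho\in\mathcal P$.
\item For every $W(0)$ and every learning rule, the expected classification error and the expected logistic risk, averaged over $\rho\in\mathcal P$, are $\gtrsim1/(nL\gamma^2)$.
\end{enumerate}
\end{theorem}

The power of $\gamma$ in \eqref{eq:width2} is optimal as well.

\begin{theorem}\label{thm:width}
Fix $L\ge1$, $p\in(4,8)$ and $0<\kappa<\min\{(8-p)/2,(p-4)/14\}$. For each small $\gamma$ there is a two-point distribution with $d=2$ and the following property. Let $m\asymp\gamma^{-p}$ and $n\asymp\eta T\asymp\gamma^{-2-\kappa}$, with any $\eta\in(0,1]$. Then, with probability tending to one as $\gamma\to0$, Assumption~\ref{ass:ntk} holds and
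\[
\min_{t\le T}\cL(W(t))\ge\log2-o(1).
\]
\end{theorem}

\begin{remark}
Here $1/(n\gamma^2)\asymp\gamma^\kappa$, so the fast rate fails by a polynomial factor. The two points have opposite labels and are at distance about $\gamma^2$. Their margin comes from the roughly $\gamma^2m$ neurons that are active on exactly one of them. Each such neuron contributes about $\gamma^2/\sqrt m$ at most to the difference of the two outputs, for a total of $\gamma^4\sqrt m$. The main work is to show that training recruits too few other neurons to make up the deficit.
\end{remark}

\section{Conclusion and Future Work}
On NTK-separable data, GD attains the minimax rate $1/(nL\gamma^2)$, up to logarithmic factors, at a width polylogarithmic in $n$ and independent of $d$. At fixed depth, the width exponent $8$ is exact. We do not know whether the powers of $L$ in \eqref{eq:width2} are optimal. Our proofs use the symmetric initialization in an essential way, and the sharp depth dependence under independent initialization remains open.

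\appendix
\section{Technical Lemmas}
We use the inequalities of Bernstein, Chernoff and Hoeffding, and two facts from \cite[Chapter 4]{ver}. First, the unit sphere of $\mathbb R^s$ has a $1/2$-net of size at most $5^s$, and the norm of a linear map is at most twice its maximum on the net. Second, a standard Gaussian matrix with at most $m$ rows and columns has norm at most $C(\sqrt m+u)$ with probability at least $1-2e^{-u^2}$.

Fix an integer $s\ge1$ such that $\eps:=\sqrt{s/m}$ satisfies
\begin{equation}\label{eq:eps}
\eps\le1/10,\qquad L^2\eps^2\log(5e/\eps^2)\le1/64 .
\end{equation}
Put $A^l=\sm W^l(0)$. Given an input $x$, call a diagonal matrix $D^l$ \emph{admissible} if its entries lie in $[0,1]$ and it differs from $\Sigma_0^l(x)$ in at most $s$ entries. For $1\le k<l\le L$ write
\[
J_{l,k}=A^lD^{l-1}A^{l-1}\cdots A^{k+1}D^k,
\]
and let $J_{l,l}$ be the identity.

\subsection{Properties of the Initialization}
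\begin{definition}
An input $x$ is \emph{regular} if the following hold.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item $3/4\le\|h_0^l\|^2\le4/3$ for all $l<L$.
\item For each $l\le L$, at most $s/2$ coordinates of $g_0^l$ have absolute value at most $\eps^2/8$.
\item $\|J_{l,k}^\top v\|\le5\|v\|$ for all $k\le l$, all admissible matrices and all $s$-sparse $v$.
\end{enumerate}
\end{definition}

By duality, (R3) says that $\|(J_{l,k}u)_I\|\le5\|u\|$ whenever $|I|\le s$. Splitting the coordinates into at most $2m/s$ such sets gives
\begin{equation}\label{eq:full}
\|J_{l,k}\|\le5\sqrt2/\eps .
\end{equation}

\begin{lemma}\label{lem:reg}
Under \eqref{eq:eps}, each fixed $x\in S^{d-1}$ is regular with probability at least $1-CL^2e^{-cs}$.
\end{lemma}

\begin{proof}
Let $Z=\frac2m\sum_{r\le m}\beta_r\zeta_r^2$, where the $\beta_r$ are uniform on $\{0,1\}$, the $\zeta_r$ are $N(0,1)$, and all are independent.

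\emph{(R1).} The numbers $\|h_0^l\|^2$, $l<L$, are distributed as partial products of independent copies of $Z$. By Bernstein's inequality, all factors lie within $1/(4L)$ of $1$, except with probability $2Le^{-cm/L^2}\le2Le^{-cs}$. The products then lie in $[3/4,e^{1/4}]$.

\emph{(R2).} Condition on $h_0^{l-1}$ with $\|h_0^{l-1}\|^2\ge3/4$. Each coordinate of $g_0^l$ has density at most $1/2$, so the expected count is at most $s/8$. By Chernoff's inequality the count exceeds $s/2$ with probability at most $e^{-cs}$. For $l=L$, apply the inequality to the $m/2$ independent rows.

\emph{(R3).} Let $\widehat W^l=W^l(0)$ for $l<L$. Let $\widehat W^L$ be a standard Gaussian matrix with the same first $m/2$ rows as $W^L(0)$. If $v$ is $s$-sparse, then $W^L(0)^\top v=(\widehat W^L)^\top v'$ for an $s$-sparse $v'$ with $\|v'\|\le\sqrt2\|v\|$. Since $2\sqrt{2e}<5$, it suffices to prove (R3) for $\widehat W$ with the constant $2\sqrt e$.

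Realize $\widehat W^l=\Gamma^l\widetilde W^l\Gamma^{l-1}$. Here the $\widetilde W^l$ are standard Gaussian matrices, $\Gamma^0$ is the identity, the other $\Gamma^l$ are diagonal matrices of uniform signs, and all are independent. For $l<L$ we have $g_0^l=\Gamma^lu^l$, where $u^l$ is determined by $\widetilde W$ and $\Gamma^1,\dots,\Gamma^{l-1}$. Put
\[
P^l=\operatorname{diag}\big(\I\{\Gamma^l_{rr}=\operatorname{sgn}u^l_r\}\big),\qquad\operatorname{sgn}0:=1 .
\]
By successive conditioning, the diagonal entries of $P^1,\dots,P^{L-1}$ are independent fair bits, independent of $\widetilde W$. On the event (R1), almost surely no $u^l_r$ vanishes, so $P^l=\Sigma_0^l$.

Diagonal matrices commute, so the inner sign matrices cancel in $J_{l,k}$. The two outer ones preserve norms and sparsity. We may therefore replace $\widehat W$ by $\widetilde W$ and $\Sigma_0^l$ by $P^l$. The norm is convex in each $D^j$, so we may also assume that $D^j$ is obtained from $P^j$ by flipping the bits in a set $E_j$ of size at most $s$.

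Fix the sets $E_j$ and a unit vector $v$. The entries of the $D^j$ are again independent fair bits. Multiplying out $J_{l,k}^\top v$ one layer at a time shows that $\|J_{l,k}^\top v\|^2$ is distributed as a product of $l-k$ independent copies of $Z$. For $0\le\lambda\le1/16$,
\[
\E e^{\lambda(2\beta_1\zeta_1^2-1)}=e^{-\lambda}\,\frac{1+(1-4\lambda)^{-1/2}}2\le e^{-\lambda}(1+\lambda+4\lambda^2)\le e^{4\lambda^2}.
\]
With $q=m/(16L)$ this gives $\E Z^q\le\E e^{q(Z-1)}\le e^{4q^2/m}$. By Markov's inequality,
\[
\Pr\big(\|J_{l,k}^\top v\|^2>e\big)\le e^{-q+4Lq^2/m}=e^{-3m/(64L)}.
\]
Take a $1/2$-net on each support of size $s$. By \eqref{eq:eps}, the number of choices of $k$, $l$, the sets $E_j$ and a net point is at most $L^2(5em/s)^{sL}\le L^2e^{m/(64L)}$. The union bound gives failure probability at most $L^2e^{-m/(32L)}\le L^2e^{-s}$.
\end{proof}

\begin{lemma}\label{lem:kernel}
There is a deterministic function $K(x,x')$ of $\ip x{x'}$ such that $K(x,x)=1$ and $1-K(x,x')\le C/L$. For orthogonal inputs, $0\le K(x,x')\le1-c/L$. For fixed $x,x'$ and $\beta\in(0,1]$,
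\[
\Pr\big(|\ip{\Phi(x)}{\Phi(x')}-K(x,x')|>C\beta\big)\le CLe^{-cm\beta^4/L^2}.
\]
In particular, for an absolute constant $C_1$, we have $\|\Phi(x)-\Phi(x')\|_F\le C_1/\sqrt L$ with probability at least $1-CLe^{-cm/L^6}$.
\end{lemma}

\begin{proof}
For unit vectors $u,u'$ at angle $\vartheta$ and a standard Gaussian vector $w$, the formula of \cite{cs} reads
\[
2\E\,\sigma(\ip wu)\sigma(\ip w{u'})=\varphi(\cos\vartheta):=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}\pi .
\]
Since $\varphi'(\cos\vartheta)=1-\vartheta/\pi$, the function $\varphi$ is increasing, convex and $1$-Lipschitz, with $\varphi(-1)=0$ and $\varphi(1)=1$. Let $\vartheta_0$ be the angle between $x$ and $x'$. Define
\[
\cos\vartheta_{l+1}=\varphi(\cos\vartheta_l),\qquad K(x,x')=(1-\vartheta_{L-1}/\pi)\cos\vartheta_{L-1}.
\]
Suppose $\vartheta_0>0$ and put $q_l=1-\cos\vartheta_l\asymp\vartheta_l^2$. Then $q_l-q_{l+1}=\frac1\pi\int_0^{\vartheta_l}t\sin t\,dt\asymp q_l^{3/2}$, and $q_{l+1}\ge q_l/2$ by convexity. Hence $q_{l+1}^{-1/2}-q_l^{-1/2}\asymp1$, so $1/\vartheta_l\asymp1/\vartheta_0+l$. The bounds on $K$ follow.

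Let $\zeta=\beta^2/(2L)$. In layer $l<L$, condition on the normalized outputs $u,u'$ of the previous layer. Consider $\frac2m\sum_r\sigma(\ip{w_r}u)\sigma(\ip{w_r}{u'})$, where $w_r$ are the rows of $W^l(0)$, and its analogues for $(u,u)$ and $(u',u')$. By Bernstein's inequality all three are within $\zeta$ of their means, except with probability $6e^{-cm\zeta^2}$. In that case the squared norms change by a factor in $[1-\zeta,1+\zeta]$, and the new cosine is within $C\zeta$ of $\varphi(\ip u{u'})$.

After $L-1$ layers, the norms are $1+O(\beta^2)$ and the angle $\hat\vartheta$ satisfies $|\cos\hat\vartheta-\cos\vartheta_{L-1}|\le C\beta^2$. Thus $|\hat\vartheta-\vartheta_{L-1}|\le C\beta$. By Hoeffding's inequality, $\ip{b_0^L(x)}{b_0^L(x')}$ is within $\zeta$ of $1-\hat\vartheta/\pi$, except with probability $2e^{-cm\zeta^2}$. Multiplying by $\ip{h_0^{L-1}(x)}{h_0^{L-1}(x')}$ proves the concentration bound. For the last claim, apply it with $\beta=1/L$ to $(x,x)$, $(x,x')$ and $(x',x')$.
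\end{proof}

\subsection{Properties of Perturbation Terms}
Write $\Delta^l=W^l-W^l(0)$ and define
\[
\cB=\Big\{W:\sum_{l=1}^L\|\Delta^l\|\le r_0\Big\},\qquad r_0=\frac{\eps^3\sqrt m}{100}=\frac{\eps^2\sqrt s}{100}.
\]
For any vectors $g,g'$ we can write $\sigma(g)-\sigma(g')=D(g-g')$ with a diagonal \emph{secant matrix} $D$. Its entries lie in $[0,1]$, and $D_{rr}=\I\{g_r\ge0\}$ whenever $\I\{g_r\ge0\}=\I\{g'_r\ge0\}$.

\begin{lemma}\label{lem:pert}
For all $x$ and $W$ we have $|f_W(x)|\le\sqrt2\|U\|_F\|h^{L-1}\|$. If $x$ is regular and $W\in\cB$, then:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Each $\Sigma^l$ differs from $\Sigma_0^l$ in at most $s$ entries. For $l<L$, $\|h^l-h_0^l\|\le\eps^2$ and $\|h^l\|\le\sqrt2$.
\item $\|\nabla_Lf_W(x)\|_F\le2$ and $\|\nabla_Lf_W(x)-\Phi(x)\|_F\le3\eps$.
\item $|f_W(x)-\ip U{\Phi(x)}|\le3\eps\|U\|_F$.
\item $\|\nabla_lf_W(x)\|_F\le12\eps$ for $l<L$.
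\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose the claims hold below layer $l$. Then the secant matrices $D^j$ of $(g^j,g_0^j)$, $j<l$, are admissible. Unrolling $g^l-g_0^l=\Delta^lh^{l-1}+A^lD^{l-1}(g^{l-1}-g_0^{l-1})$ gives
\[
g^l-g_0^l=\sum_{k\le l}J_{l,k}\Delta^kh^{k-1}.
\]
By (R3), $\|(g^l-g_0^l)_I\|\le5\sqrt2\,r_0<0.08\,\eps^2\sqrt s$ whenever $|I|\le s$.

Suppose that $s$ indicators changed, and let $I$ be their positions. By (R2), at least $s/2$ of these coordinates moved by more than $\eps^2/8$. Then $\|(g^l-g_0^l)_I\|\ge\eps^2\sqrt s/(8\sqrt2)>0.08\,\eps^2\sqrt s$, a contradiction. Moreover, \eqref{eq:full} gives
\[
\|h^l-h_0^l\|\le\sm\cdot\frac{5\sqrt2}\eps\cdot\sqrt2\,r_0\le\eps^2 .
\]
With (R1), this yields $\|h^l\|\le\sqrt2$ for $l<L$.

(b) Use (a) together with $\|b^L\|,\|b_0^L\|\le\sqrt2$ and $\|b^L-b_0^L\|\le\sqrt2\eps$.

(c) Write $h=h^{L-1}$. The initial rows $r$ and $r'$ coincide, so for some $\theta_r\in[0,1]$,
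\[
\sigma(g^L_r)-\sigma(g^L_{r'})=\theta_r\big((Uh)_r-(Uh)_{r'}\big).
\]
Put $\theta_{r'}=\theta_r$ and $\tilde b=\sm\operatorname{diag}(\theta)a$. Then $f_W(x)=\tilde b^\top Uh$. This holds for all $x$ and $W$, and proves the first assertion of the lemma. If neither neuron of a pair changed its indicator, we can take $\theta_r=(\Sigma_0^L)_{rr}$. By (a), $\|\tilde b-b_0^L\|\le2\eps$. Hence $\|\tilde bh^\top-\Phi(x)\|_F\le2\sqrt2\eps+\sqrt2\eps^2\le3\eps$.

(d) Now take $D^j=\Sigma^j$. Unrolling \eqref{eq:bp} and using $(A^L)^\top b_0^L=0$ gives
\[
b^l=J_{L,l}^\top(b^L-b_0^L)+\sm\sum_{j=l}^{L-1}J_{j,l}^\top\Sigma^j(\Delta^{j+1})^\top b^{j+1}.
\]
The vector $b^L-b_0^L$ is $s$-sparse. By (R3) and \eqref{eq:full},
\[
\|b^l\|\le5\sqrt2\,\eps+0.1\,\eps^2\max_{j>l}\|b^j\|.
\]
Downward induction from $\|b^L\|\le\sqrt2$ gives $\|b^l\|\le8\eps$ for $l<L$. Multiply by $\|h^{l-1}\|\le\sqrt2$.
\end{proof}

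\section{Proofs for Optimization}\label{app:opt}
In this section and the next, let $s=\lfloor c_0^2m/((L+R)\Lambda)^2\rfloor$. We first choose the absolute constant $c_0$ small, and then $C_0$ large. Thus $c_0/2\le\eps(L+R)\Lambda\le c_0$. Since $\Lambda\ge\log(LT)$, condition \eqref{eq:eps} holds and
\begin{equation}\label{eq:xi}
\xi:=33\eps R\le\frac1{4\log T}\le\frac14 .
\end{equation}
By \eqref{eq:width} and $L+R\le2\sqrt LR$, we have $\eps^2\sqrt m\ge c_0^2\sqrt{C_0}LR^2/4$ and $\eps^3\sqrt m\ge c_0^3\sqrt{C_0L}\,R/16$. Hence
\begin{equation}\label{eq:room}
r_0\ge\max\{\sqrt LR,\ 3R+36L\eps R^2\}.
\end{equation}

Let $\bar\Phi=\Phi(e_1)$, where $e_1$ is the first basis vector. Let $\cG$ be the set of regular $x$ with $\|\Phi(x)-\bar\Phi\|_F\le C_1/\sqrt L$. This set depends only on the initialization. We have $\min\{s,m/L^6\}\ge c_0^2C_0R^2\Lambda/2$. By Lemmas \ref{lem:reg} and~\ref{lem:kernel}, for each fixed $x$,
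\begin{equation}\label{eq:bad}
\Pr(x\notin\cG)\le e^{-C_2R^2\Lambda},
\end{equation}
where $C_2$ can be made as large as we like by increasing $C_0$. In particular, all $x_i$ lie in $\cG$ with probability at least $1-\delta/3$.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Assume that all $x_i$ lie in $\cG$. Put $\hL(U)=\frac1n\sum_i\ell(y_i\ip U{\Phi(x_i)})$ and $V=\overline W^L-W^L(0)$. By Cauchy--Schwarz and \eqref{eq:room}, $\overline W\in\cB$. Lemma~\ref{lem:pert}(c) and \eqref{eq:mult} give $\hL(V)\le e^\xi\cL_S(\overline W)$. Therefore
\[
\|V\|_F^2+\eta T\hL(V)\le R^2 .
\]

\emph{The iterates stay in $\cB$.} We show by induction that $W(t)\in\cB$ and $\|U_t\|_F\le3R$. Suppose this holds up to time $t<T$. For $k\le t$ define
\[
F_k(U)=\frac1n\sum_i\ell\Big(y_i\big[f_{W(k)}(x_i)+\ip{U-U_k}{\nabla_Lf_{W(k)}(x_i)}\big]\Big).
\]
By Lemma~\ref{lem:pert}(b) and $\ell''\le1/4$, this function is convex and $1$-smooth. Also $U_{k+1}=U_k-\eta\nabla F_k(U_k)$, so $\|U_{k+1}\|_F\le3R+2\le5R$. Since $\eta\le1$, for every $U$,
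\begin{align*}
F_k(U_{k+1})&\le F_k(U)+\ip{\nabla F_k(U_k)}{U_k-U}-\tfrac\eta2\|\nabla F_k(U_k)\|_F^2\\
&=F_k(U)+\frac{\|U_k-U\|_F^2-\|U_{k+1}-U\|_F^2}{2\eta}.
\end{align*}
Let $\|U\|_F\le5R$. By Lemma~\ref{lem:pert}(b,c), the bracket in $F_k(U)$ is within $9\eps R+24\eps R=\xi$ of $\ip U{\Phi(x_i)}$. Thus $e^{-\xi}\hL\le F_k\le e^\xi\hL$ on this ball, and
\begin{equation}\label{eq:step}
2\eta\big(e^{-\xi}\hL(U_{k+1})-e^\xi\hL(U)\big)\le\|U_k-U\|_F^2-\|U_{k+1}-U\|_F^2 .
\end{equation}
Summing over $k\le t$ with $U=V$ gives
\begin{equation}\label{eq:sum}
\|U_{t+1}-V\|_F^2\le2e^\xi R^2\le4R^2,\qquad\eta\sum_{k=1}^{t+1}\hL(U_k)\le e^{2\xi}R^2 .
\end{equation}
Hence $\|U_{t+1}\|_F\le3R$ and $\eta\sum_{k=0}^t\cL_S(W(k))\le\log2+e^{3\xi}R^2\le3R^2$. For $l<L$, Lemma~\ref{lem:pert}(d) and $|\ell'|\le\ell$ now give
\[
\|W^l(t+1)-W^l(0)\|\le12\eps\,\eta\sum_{k=0}^t\cL_S(W(k))\le36\eps R^2 .
\]
By \eqref{eq:room}, $W(t+1)\in\cB$, which completes the induction. The first two claims of the theorem now follow from \eqref{eq:sum} for all $t\le T$.

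\emph{The last iterate.} Fix $t$, and let $M_j$ be the average of $\hL(U_k)$ over $t-j<k\le t$. For $1\le j<t$, sum \eqref{eq:step} over $t-j\le k<t$ with $U=U_{t-j}$. The right side is nonpositive, so $\hL(U_{t-j})\ge e^{-2\xi}M_j\ge(1-2\xi)M_j$. Thus $(j+1)M_{j+1}\ge(j+1-2\xi)M_j$, and so $M_j\le(1+2\xi/j)M_{j+1}$. By \eqref{eq:xi},
\[
\hL(U_t)=M_1\le e^{2\xi(1+\log T)}M_t\le eM_t .
\]
With \eqref{eq:sum}, this gives $\cL_S(W(t))\le e^{1+3\xi}R^2/(\eta t)\le6R^2/(\eta t)$.
\end{proof}

\section{Proofs for Generalization}
We begin with a fast-rate bound for linear predictors. Write $z=(x,y)$.

\begin{lemma}\label{lem:lin}
Let $\psi$ be a fixed feature map into a Euclidean space with $\|\psi(z)\|\le1$, and let $B\ge2$. With probability at least $1-\delta$, every $u$ with $\|u\|\le B$ satisfies
\[
\E_z\,\ell(\ip u{\psi(z)})\lesssim\frac1n\sum_i\ell(\ip u{\psi(z_i)})+\frac{B^2\log B+B\log(1/\delta)}n .
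\]
\end{lemma}

\begin{proof}
We use Catoni's bound \cite{cat}. For a loss $\chi(v,z)\in[0,1]$ and a prior $P$, with probability at least $1-\delta'$, every posterior $Q$ satisfies
\[
(1-e^{-1})\,\E_{v\sim Q}\E_z\chi(v,z)\le\E_{v\sim Q}\frac1n\sum_i\chi(v,z_i)+\frac{\mathrm{KL}(Q\|P)+\log(1/\delta')}n .
\]
(It follows from $\E_ze^{-\chi}\le e^{-(1-e^{-1})\E_z\chi}$, Markov's inequality and a change of measure.)

Let $\lambda$ range over the powers of two in $[1,1+B]$, of which there are $N\lesssim\log B$. Put $\chi_\lambda(t)=\min\{1,e^{1-\lambda-t}\}$. For $t\ge-B$,
\begin{equation}\label{eq:sandwich}
\ell(t)\le2\sum_\lambda\lambda\chi_\lambda(t),\qquad\sum_\lambda\lambda\min\{1,e^{1-\lambda/2-t}\}\lesssim\ell(t).
\end{equation}
For $t\ge0$, both inequalities follow from $e^{-t}/2\le\ell(t)\le e^{-t}$. For $t<0$ we have $(1-t)/2\le\ell(t)\le1-t$. The first inequality then follows from the term with $\lambda\le1-t<2\lambda$. The second follows by splitting the sum at $\lambda=4(1-t)$.

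If $\zeta$ is a centered Gaussian variable of variance at most $\lambda$, then
\[
\tfrac12\chi_\lambda(t)\le\E\chi_\lambda(t+\zeta)\le\min\{1,e^{1-\lambda/2-t}\}.
\]
For each $\lambda$, apply Catoni's bound to $\chi_\lambda(\ip v{\psi(z)})$ with $\delta'=\delta/N$. Take $P$ and $Q$ Gaussian with covariance $\lambda$ times the identity, and means $0$ and $u$. Then $\mathrm{KL}(Q\|P)\le B^2/(2\lambda)$. Multiply by $\lambda$, sum over $\lambda$, and use \eqref{eq:sandwich}. The remainder is at most a constant times $(NB^2+B\log(N/\delta))/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Assume that all $x_i$ lie in $\cG$, so that the conclusions of Appendix~\ref{app:opt} apply.

\emph{Inputs outside $\cG$.} Let $H(x)=\sup_{W\in\cB}\|h^{L-1}(x)\|$. For $L=1$ we have $H=1$. Otherwise
\[
H(x)\le(1+\|A^1x\|)\prod_{l=2}^{L-1}(1+\|A^l\|).
\]
The factors are independent, and their second moments are bounded uniformly in $d$. So $\E_{W(0)}H(x)^2\le C^L$. By Cauchy--Schwarz, \eqref{eq:bad} and $R^2\ge L$,
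\[
\E_{W(0)}\E_z\big[(1+5RH(x))\,\I\{x\notin\cG\}\big]\le C^LRe^{-C_2R^2\Lambda/2}\le\frac\delta{3n}.
\]
By Lemma~\ref{lem:pert}, the loss of every iterate at $z$ is at most $1+5RH(x)$. Markov's inequality now shows that, outside an event of probability $\delta/3$, the inputs not in $\cG$ contribute at most $1/n$ to every $\cL(W(t))$.

\emph{The bias.} Put $\mu_t=\ip{U_t}{\bar\Phi}$. We claim that $|\mu_t|\lesssim B$. Since $x_1\in\cG$, we have $\|\bar\Phi\|_F\le C$, which settles the case $L=1$. For $L\ge2$,
\[
\mu_{t+1}-\mu_t=\frac\eta n\sum_iy_i\,|\ell'(y_if_{W(t)}(x_i))|\,k_{t,i},\qquad k_{t,i}=\ip{\nabla_Lf_{W(t)}(x_i)}{\bar\Phi}.
\]
Here $k_{t,i}=\ip{b^L(x_i)}{b_0^L(e_1)}\,\ip{h^{L-1}(x_i)}{h_0^{L-1}(e_1)}$ lies in $[0,C]$, because both inner products are sums of nonnegative terms. By Lemma~\ref{lem:pert}(c) and the definition of $\cG$,
\[
|f_{W(t)}(x_i)-\mu_t|\le M:=3C_1R/\sqrt L+1 .
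\]
Every step changes $\mu_t$ by at most $C$. When $\mu_t\ge M+\log T$, the negative examples cannot increase $\mu_t$, and the positive ones increase it by at most $C/T$. Hence $\mu_t\le M+\log T+2C$ for all $t\le T$. The lower bound is symmetric, and the claim follows.

\emph{Inputs in $\cG$.} Condition on $W(0)$ and set
\[
\psi(z)=\frac{y\,\I\{x\in\cG\}}{\sqrt2}\Big(1,\ \frac{\sqrt L}{C_1}\big(\Phi(x)-\bar\Phi\big)\Big),\qquad u_t=\sqrt2\Big(\mu_t,\ \frac{C_1}{\sqrt L}U_t\Big),
\]
viewing matrices as vectors. Then $\|\psi\|\le1$ and $\|u_t\|\le CB$. For $x\in\cG$, the number $\ip{u_t}{\psi(z)}=y\ip{U_t}{\Phi(x)}$ is within $\xi$ of $yf_{W(t)}(x)$. By \eqref{eq:mult},
\[
\cL(W(t))\le e^\xi\,\E_z\ell(\ip{u_t}{\psi(z)})+\frac1n,\qquad\frac1n\sum_i\ell(\ip{u_t}{\psi(z_i)})\le e^\xi\cL_S(W(t)).
\]
Lemma~\ref{lem:lin}, with radius $CB$ and failure probability $\delta/3$, completes the proof.
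\end{proof}

\section{Proofs on NTK separability}
\begin{proof}[Proof of Theorem~\ref{thm:ntk}]
Let $\lambda=\gamma^{-1}\log T$ and $R=4\lambda\ge\sqrt L$. Then \eqref{eq:width2} implies \eqref{eq:width}. Work on the event constructed in the proof of Theorem~\ref{thm:gen}, and put $\overline W=W(0)+\lambda W_*$. By \eqref{eq:room}, $\overline W\in\cB$. Assumption~\ref{ass:ntk} says that $y_i\ip{W_*^L}{\Phi(x_i)}\ge\gamma$, so Lemma~\ref{lem:pert}(c) gives $y_if_{\overline W}(x_i)\ge\log T-1$. Hence $\cL_S(\overline W)\le e/T$ and $F_S(\overline W)\le3e+\lambda^2\le R^2$. Apply Theorem~\ref{thm:gen}, noting that $B\le5\log T/(\gamma\sqrt L)$. The last two bounds of Theorem~\ref{thm:opt} control the average and the individual training errors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $k=\lfloor c_1/(L\gamma^2)\rfloor$ for a small absolute constant $c_1\le1$. If the constant in the theorem is at most $c_1/2$, then $2\le k\le\min\{n,d\}$. Following the construction of \cite{ehkv}, give mass $1/n$ to each basis vector $e_2,\dots,e_k$ and the remaining mass to $e_1$. Let $\mathcal P$ consist of the $2^k$ deterministic labelings of these points.

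(a) Apply Lemma~\ref{lem:kernel} with $\beta=\gamma^2$ to all pairs $(e_i,e_j)$. By \eqref{eq:width2}, the total failure probability is at most $Cn^2Le^{-cm\gamma^8/L^2}\le\delta$. The matrix $(K(e_i,e_j))$ has unit diagonal and a constant off-diagonal entry in $[0,1-c/L]$. Its least eigenvalue is therefore at least $c/L$. For small $c_1$, the Gram matrix of $\Phi(e_1),\dots,\Phi(e_k)$ then has least eigenvalue at least $c/L-Ck\gamma^2\ge c/(2L)$. So for any labels $y_j$ there is $V$ with $\ip V{\Phi(e_j)}=y_j$ and $\|V\|_F^2\le2kL/c\le\gamma^{-2}$. Take $W_*=(0,\dots,0,V/\|V\|_F)$.

(b) Choose the labeling uniformly at random. Each $e_j$ with $j\ge2$ is absent from the sample with probability $(1-1/n)^n\ge1/4$. Given that it is absent, it is misclassified with probability $1/2$. The expected error is thus at least $(k-1)/(8n)\gtrsim1/(nL\gamma^2)$. Each mistake has logistic loss at least $\log2$.
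\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Constants may now depend on $L$, $p$, $\kappa$ and the constants implicit in the hypotheses. Limits are taken as $\gamma\to0$. Let $x_\pm=(\cos\theta,\pm\sin\theta)$ with $\theta=K_0\gamma^2$, where $K_0$ is chosen in Step 1. Let $\rho$ be uniform on $(x_+,1)$ and $(x_-,-1)$. Put
\[
\tau=\eta T,\qquad s=\lceil1300L\tau\sqrt m\rceil,\qquad\omega=\theta+\eps^{8/3}\log m .
\]
Then
\begin{equation}\label{eq:scales}
\eps^2\asymp\tau/\sqrt m\asymp\gamma^{p/2-2-\kappa}\to0,\qquad\eps^2\tau\to\infty,\qquad\theta m\to\infty,\qquad\omega=o(\eps^2).
\end{equation}
In particular, \eqref{eq:eps} holds for small $\gamma$. Let $G$ be the upper half of $W^L(0)$. Write $h_t(x)$ for $h^{L-1}(x)$ at $W(t)$, and put $\zeta_t(x)=Gh_t(x)$.

\emph{Step 1: initialization and margin.} The statements in this step hold with probability tending to one. The sample frequencies $\pi_\pm$ of the two points are at least $1/3$. Both points are regular, $\|W^l(0)\|\le C\sqrt m$ for all $l$, and $\|\Phi(x_+)\|_F^2\ge1/2$. Consequently $\|h_0^l(x_+)-h_0^l(x_-)\|\le C\theta$.

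We claim that for $l<L$ the angle between $h_0^l(x_+)$ and $h_0^l(x_-)$ is of order $\theta$. The upper bound follows from (R1). For the lower bound, condition on the outputs $u_\pm$ of layer $l-1$, whose angle is at most $\pi/2$. The rows of $W^l(0)$ project to independent standard Gaussian vectors $w_r$ in the plane spanned by $u_\pm$. The sector on which a neuron is active for both inputs contains a quadrant $Q$. By the law of large numbers, the eigenvalues of $\frac1m\sum_{w_r\in Q}w_rw_r^\top$ tend to $\frac14\pm\frac1{2\pi}$. Hence $\|h_0^l(x_+)-\lambda h_0^l(x_-)\|\ge c\|u_+-\lambda u_-\|$ for every real $\lambda$. Induction on $l$ proves the claim.

A neuron is active only on $x_+$, or only on $x_-$, with probability equal to the incoming angle divided by $2\pi$. Chernoff's inequality therefore gives three facts.
\begin{itemize}[leftmargin=*]
\item In each layer, $\Sigma_0^l(x_+)$ and $\Sigma_0^l(x_-)$ differ in at most $C\theta m\le s$ entries.
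\item The last layer contains sets $I_\pm$ of $j\asymp\theta m$ neurons each that are active only on $x_\pm$.
\item At most $C\omega m$ indices $r$ have $\min_\pm|\zeta_{0,r}(x_\pm)|\le2\omega$, since these variables have bounded density.
\end{itemize}
The matrix $V=\sum_\pm\pm\sum_{r\in I_\pm}a_re_rh_0(x_\pm)^\top$ has $\|V\|_F\le2\sqrt j$ and $\pm\ip V{\Phi(x_\pm)}\ge j/\sqrt m$. The margin is thus at least $c\sqrt\theta$, where $c$ depends only on $L$. Choose $K_0$ so that this is at least $\gamma$.

\emph{Step 2: the iterates stay in $\cB$.} Let $\alpha_t^\pm=\pi_\pm|\ell'(\pm f_{W(t)}(x_\pm))|$, so that
\[
W^l(t+1)-W^l(t)=\eta\sum_\pm\pm\alpha_t^\pm\nabla_lf_{W(t)}(x_\pm).
\]
Suppose that $W(k)\in\cB$ for $k\le t$, where $t<T$. By Lemma~\ref{lem:pert}(d), each lower layer has moved by at most $12\eps\tau$ at time $t+1$. By Lemma~\ref{lem:pert}(b,c) and $u|\ell'(u)|\le1$,
\[
\|U_{k+1}\|_F^2\le\|U_k\|_F^2+6\eta+12\eta\eps\|U_k\|_F .
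\]
So $X=\max_{k\le t+1}\|U_k\|_F$ satisfies $X^2\le6\tau+12\eps\tau X$. By \eqref{eq:scales}, $X\le13\eps\tau$. Since $13L\eps\tau\le r_0$, induction gives $W(t)\in\cB$ and $\|U_t\|_F\le13\eps\tau$ for all $t\le T$.

\emph{Step 3: the two examples nearly balance.} Let $\nu_t=\eta\sum_{k<t}(\alpha_k^+-\alpha_k^-)$. Every $h_t(x_\pm)$ is within $C\eps^2$ of $h_0(x_+)$. Every last-layer pattern at $x_\pm$ differs from $\Sigma_0^L(x_+)$ in at most $2s$ entries, so $\ip{b^L(x_\pm)}{b_0^L(x_+)}=\|b_0^L(x_+)\|^2+O(\eps^2)$. Therefore
\[
\ip{\nabla_Lf_{W(t)}(x_\pm)}{\Phi(x_+)}=\|\Phi(x_+)\|_F^2+O(\eps^2).
\]
Sum this over time. Together with Lemma~\ref{lem:pert}(c) and $\|\Phi(x_+)-\Phi(x_-)\|_F\le C\eps$, it gives
\[
f_{W(t)}(x_\pm)=\nu_t\|\Phi(x_+)\|_F^2+O(\eps^2\tau).
\]
If $\nu_t$ exceeds a large multiple of $\eps^2\tau$, both outputs exceed $1$. Then $\alpha_t^+\le\frac2{3(1+e)}<\frac e{3(1+e)}\le\alpha_t^-$, so $\nu_t$ decreases. The negative side is symmetric, and $|\nu_{t+1}-\nu_t|\le1$. Hence $|\nu_t|\le C\eps^2\tau$ for all $t\le T$.

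\emph{Step 4: two bounds on sparse sets.} Call a pair $(r,r')$ \emph{coherent at time $t$} if, at $W(t)$, the indicators of both neurons on both inputs equal $\Sigma_0^L(x_+)_{rr}$. We claim that, with probability tending to one, the following hold for all $t$ and all sets $I$ of at most $s$ pairs:
\begin{align}
\|(\zeta_t(x_+)-\zeta_t(x_-))_I\|&\le C\theta\sqrt{s\log m},\label{eq:space}\\
\|(\zeta_{t+1}(x_\pm)-\zeta_t(x_\pm))_I\|&\le C\eta\eps^2\sqrt{\log m}\quad\text{if all pairs in $I$ are coherent at time $t$.}\label{eq:time}
\end{align}
For $L=1$, the vector $\zeta_t$ does not depend on $t$, and \eqref{eq:space} holds because all entries of $G$ are $O(\sqrt{\log m})$.

Let $L\ge2$. For $l<L$, let $\cM_l$ be the set of products $D^{L-1}A^{L-1}\cdots A^{l+1}D^l$ in which each diagonal matrix $D^j$ has entries in $[0,1]$ and differs from $\Sigma_0^j(x_+)$ in at most $3s$ places. These sets do not depend on $G$, and their elements have norm at most $C$. We first show that, with probability tending to one,
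\begin{equation}\label{eq:gauss}
\|G_IM_1A^1(x_+-x_-)\|\le C\theta\sqrt{s\log m},\qquad\|G_IM_lM_l'^\top G^\top v\|\le C\sqrt{sm\log m}\,\|v\|,
\end{equation}
for all $|I|\le s$, all $M_l,M_l'\in\cM_l$, and all $s$-sparse $v$ that vanish on $I$.

By convexity we may restrict to matrices $D^j$ with entries in $\{0,1\}$. We may also restrict $v$ to a $1/2$-net on each support. This leaves $e^{Cs\log m}$ cases. In each case $G_I$ multiplies a vector $u$ that is independent of $G_I$. So $\|G_Iu\|\le(\sqrt s+q)\|u\|$, except with probability $e^{-q^2/2}$. A union bound with $q=C\sqrt{s\log m}$ proves \eqref{eq:gauss}.

Let $\widetilde M_l$ denote an element $M_l\in\cM_l$ with each $A^j$ replaced by $\sm W^j(t)$. Since $W(t)\in\cB$, we have $\|\widetilde M_l-M_l\|\le C\eps^3$. By Lemma~\ref{lem:pert}(a) and Step 1, every secant or activation matrix used below differs from $\Sigma_0^j(x_+)$ in at most $3s$ entries. Comparing the two inputs layer by layer gives
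\[
h_t(x_+)-h_t(x_-)=\sm\widetilde M_1W^1(t)(x_+-x_-)=M_1A^1(x_+-x_-)+O(\theta\eps^3).
\]
Since $\|G\|\eps^3\le C\sqrt s$, this proves \eqref{eq:space}.

For $x\in\{x_+,x_-\}$, comparing consecutive times gives
\[
\zeta_{t+1}(x)-\zeta_t(x)=\sm G\sum_{l<L}\widetilde M_l\big(W^l(t+1)-W^l(t)\big)h^{l-1}(x),
\]
where $h^{l-1}(x)$ is computed at $W(t+1)$. At $W(t)$, define $v^\pm_r=b^L_r(x_\pm)+b^L_{r'}(x_\pm)$. The vectors $v^\pm$ are $s$-sparse, vanish on coherent pairs, and have norm at most $\sqrt2\eps$. By \eqref{eq:bp},
\[
b^l(x_\pm)=\sm\widetilde M_{l,\pm}'^\top\big(G^\top v^\pm+U_t^\top b^L(x_\pm)\big)=\sm M_{l,\pm}'^\top G^\top v^\pm+O(\eps^3)
\]
with $M'_{l,\pm}\in\cM_l$. Substituting the GD update, we obtain scalars $|c_{l,\pm}|\le2$ such that
\[
\zeta_{t+1}(x)-\zeta_t(x)=\frac{2\eta}m\sum_{l<L}\sum_\pm c_{l,\pm}\,GM_lM_{l,\pm}'^\top G^\top v^\pm+O(\eta\eps^3).
\]
The second bound in \eqref{eq:gauss} now gives \eqref{eq:time}.

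\emph{Step 5: few pairs lose coherence.} Define
\[
Y_r=\sum_\pm\sum_{t<T}|\zeta_{t+1,r}(x_\pm)-\zeta_{t,r}(x_\pm)|\;\I\{\text{pair $r$ is coherent at time $t$}\}.
\]
By \eqref{eq:time} and the triangle inequality, every set $I$ with $|I|\le s$ satisfies
\[
\|Y_I\|^2\le C\tau^2\eps^4\log m\le Cm\eps^8\log m\le Cm\omega^3 .
\]
Since $\omega m=o(s)$, at most $C\omega m$ pairs have $Y_r>\omega$.

Consider a pair that is coherent at time $0$ and has $Y_r\le\omega$ and $\min_\pm|\zeta_{0,r}(x_\pm)|>2\omega$. Suppose it is coherent at all times before $t$. Then rows $r$ and $r'$ of $U_t$ are either zero or equal, up to sign, to
\[
\eta\sm\sum_{k<t}\big(\alpha_k^+h_k(x_+)-\alpha_k^-h_k(x_-)\big)=\sm\big(\nu_th_0(x_+)+O(\eps^2\tau)\big).
\]
By Step 3 these rows have norm $O(\eps^4)=o(\omega)$. Also $|\zeta_{t,r}(x_\pm)-\zeta_{0,r}(x_\pm)|\le Y_r\le\omega$. So none of the four preactivations has changed sign, and the pair is coherent at time $t$. By induction and Step 1, all but $C\omega m\le s$ pairs are coherent at every $t\le T$.

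\emph{Step 6: the two outputs remain close.} Let $D$ be the secant matrix of $(g^L(x_+),g^L(x_-))$ at $W(t)$, and put $u_r=\sm a_r(D_{rr}-D_{r'r'})$ for $r\le m/2$. Then
\[
f_{W(t)}(x_+)-f_{W(t)}(x_-)=\ip u{\zeta_t(x_+)-\zeta_t(x_-)}+\sm a^\top DU_t\big(h_t(x_+)-h_t(x_-)\big).
\]
The vector $u$ vanishes on coherent pairs, so it is $s$-sparse and $\|u\|\le C\sqrt\omega$. Use \eqref{eq:space}, $\|h_t(x_+)-h_t(x_-)\|\le C\theta$ and $\sqrt s\asymp\tau/\eps$ to get
\begin{align*}
|f_{W(t)}(x_+)-f_{W(t)}(x_-)|&\le C\theta\sqrt{\omega s\log m}+C\theta\eps\tau\le C\theta\tau\Big(\frac{\sqrt\theta}\eps+\eps^{1/3}\Big)\log m\\
&\le C\Big(\gamma^{\frac{8-p}4-\frac\kappa2}+\gamma^{\frac{p-4}{12}-\frac{7\kappa}6}\Big)\log m .
\end{align*}
By the choice of $\kappa$, this tends to zero uniformly in $t\le T$. Finally, convexity of $\ell$ gives
\[
\cL(W(t))\ge\ell\Big(\frac{f_{W(t)}(x_+)-f_{W(t)}(x_-)}2\Big)\ge\log2-o(1).\qedhere
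\]
\end{proof}

\end{document}
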